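# Linear-Quadratic Rigidity of Exploration-Independent Learning for Analytic Zero-Sum Games with Controllable Linearization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks for which nonlinear zero-sum games the policies learned by finite networks are independent of the exploration signals. The answer is given near the equilibrium, for analytic games whose Hamilton-Jacobi-Isaacs (HJI) equation has a stabilizing solution and whose linearization is controllable. First, a least-squares step is shown to be independent of the explorations exactly when its reconstruction errors vanish. Then, a regularly parametrized critic which contains the solution and has a freely adjustable Hessian is proved to be closed under the policy update only if the HJI equation is linear-quadratic, up to coordinates, time scale and a shift of the value. For actor and disturbance networks that realize all linear gains, independence of the explorations on a set of weights of positive measure is attainable if and only if the game itself is linear-quadratic, up to coordinates, a scaling of time and inputs, and a total derivative in the cost. Finally, examples show the role of the assumptions.**

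## I. Introduction

Two-player zero-sum games are the standard formulation of the nonlinear $H_\infty$ control problem [1], [2]. Their solution is governed by the Hamilton-Jacobi-Isaacs (HJI) equation, which is usually treated by policy iteration. For linear-quadratic (LQ) problems this iteration maps linear policies to linear policies, as Kleinman observed in [3], so finitely many weights describe it without error.

Many learning algorithms have been built on this iteration. Wu and Luo give the simultaneous policy update algorithm (SPUA) for games in [4]. Lee et al. remove the need for a model by injecting explorations in [5], and Li et al. do so for linear games in [6]. Zhang et al. treat nonlinear games in [7], where both players explore and three neural networks (NNs) are fitted by least squares (LS). For linear games, all explorations that satisfy a rank condition give the same update [6], [8]. For nonlinear games, the analysis in [7] lets the numbers of neurons tend to infinity. It is natural to ask which nonlinear games share the property of linear games with *finitely* many neurons.

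Two lines of work are close to this question. In the first, closure of a linear function class under the Bellman operator is assumed, under the name of linear Bellman completeness [9]–[11]. The LQ regulator is the standard example from control, and these works design algorithms without classifying the control systems that qualify. The second line seeks exact reductions of nonlinear equations. Finite-dimensional invariant subspaces of differential operators are studied in [12], and Elias et al. write the scalar Hamilton-Jacobi equation as an infinite Riccati equation in [13]. The closest classification is that of Shang et al. [14], who characterize the plants with an exact Koopman linear embedding. It does not apply here, because the span of a network need not be invariant under the dynamics. We know of no earlier converse to Kleinman's observation.

In this paper, we prove such a converse locally, for analytic games with a stabilizing HJI solution and a controllable linearization. Theorem 1 classifies the games that admit a closed finite-parameter critic. The critic may depend nonlinearly on its weights, provided that it is regular and its Hessian can be varied freely. Theorem 2 classifies the games for which the scheme of [7], with networks that realize all linear gains, can be independent of the explorations on a set of weights of positive measure. In both cases the answer is an LQ normal form, and the linearizing coordinates are obtained as square roots of functions supplied by the critic. The quadratic term of the HJI equation may be indefinite and singular.

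Three known ideas are used: state-dependent time scaling [15], the stability of the zero dynamics of a passive output [16], and the principle that a regression is well specified when its result does not depend on the distribution of the regressors [17].

Section II states the game and the two forms of the update. Section III proves the results. Section IV gives examples, and Section V concludes.

## II. Preliminary

### A. Continuous-time analytic zero-sum game

Consider the system and running cost

$$\dot x=f(x)+g(x)u+k(x)w,\qquad r(x,u,w)=h^{\mathrm T}h+u^{\mathrm T}Ru-\gamma^2w^{\mathrm T}w \tag{1}$$

where $x\in\Re^n$, $u\in\Re^m$, $w\in\Re^q$, $R=R^{\mathrm T}>0$, $\gamma>0$, $f(0)=0$ and $h(0)=0$.

All functions of $x$ are real analytic germs at the origin, so identities between them hold near $x=0$. The *order* of a germ is the lowest degree in its Taylor series. We write $\mathcal O_d$ for the germs of order at least $d$, $[v]_d$ for the homogeneous part of degree $d$, and $\partial X$ for a Jacobian matrix.

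With $S=gR^{-1}g^{\mathrm T}-\gamma^{-2}kk^{\mathrm T}$, the HJI equation is

$$\mathcal H(V):=\nabla V^{\mathrm T}f+h^{\mathrm T}h-\Gamma(V,V)=0,\qquad \Gamma(v,\tilde v):=\tfrac14\nabla v^{\mathrm T}S\nabla\tilde v. \tag{2}$$

Let $A_0=\partial f(0)$, $B=g(0)$, $D=k(0)$, $S_0=S(0)$ and $[h^{\mathrm T}h]_2=x^{\mathrm T}Qx$.

*Assumption 1:* Equation (2) has a solution $V^*\in\mathcal O_2$ such that $f^*=f-\frac12S\nabla V^*$ has a Hurwitz Jacobian $A=\partial f^*(0)$.

This is the usual stable-manifold solution, which exists when the Riccati equation of the linearized game has a stabilizing solution [2], [18]. If $[V^*]_2=x^{\mathrm T}P^*x$, then

$$A_0=A+S_0P^*,\qquad Q=-A^{\mathrm T}P^*-P^*A-P^*S_0P^*. \tag{3}$$

For a vector field $X$ with $X(0)=0$, let $L_Xv=\nabla v^{\mathrm T}X$. Put $L=L_{f^*}$ and $L_0=L_{Ax}$. Three standard facts will be used.

**(F1)** If $\partial X(0)$ is Hurwitz, then $L_X$ is a bijection of $\mathcal O_d$ for each $d\ge1$. Its inverse is minus the integral along the flow, which converges uniformly on a complex neighborhood of $0$. In particular, $[L^{-1}v]_d=L_0^{-1}[v]_d$ for $v\in\mathcal O_d$.

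**(F2)** If $(\partial X(0),G(0))$ is controllable and $\Delta,\varepsilon>0$, then $\dot x=X+Ge$ can be steered in time $\Delta$ from $0$ to any sufficiently near point, and from that point to $0$, with continuous $e$ and $|x|,|e|<\varepsilon$ throughout [19, Sec. 3.7].

**(F3)** The nonzero elements of a finite-dimensional space of germs have bounded order. Hence such a space is defined by linear equations, each involving finitely many Taylor coefficients.

### B. Model-based and model-free updates

A pair of policies $(u,w)$ vanishing at $0$ is *stabilizing* if $f+gu+kw$ has a Hurwitz Jacobian at $0$. One step of SPUA computes $V\in\mathcal O_2$ and the new policies from

$$\nabla V^{\mathrm T}(f+gu+kw)+r(x,u,w)=0, \tag{4}$$

$$u^+=-\tfrac12R^{-1}g^{\mathrm T}\nabla V,\qquad w^+=\tfrac12\gamma^{-2}k^{\mathrm T}\nabla V. \tag{5}$$

Let $(u^*,w^*)$ be the pair obtained from $V^*$ by (5). Applying (5) and then (4) defines a map $\mathcal N$ on value functions. By (2), $\mathcal N(V^*+E)=V^*+E^+$, where

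$$LE^+-2\Gamma(E,E^+)+\Gamma(E,E)=0. \tag{6}$$

The model-free scheme of [7] uses basis vectors $\phi_c,\phi_u,\phi_w$ with $K_c,K_u,K_w$ linearly independent entries. We take these entries in $\mathcal O_1$ and denote their spans by $\Phi_c,\Phi_u,\Phi_w$. The current policies $u=W_u^{\mathrm T}\phi_u$ and $w=W_w^{\mathrm T}\phi_w$ are applied with explorations $e=(e_u,e_w)$:

$$\dot x=f+g(u+e_u)+k(w+e_w). \tag{7}$$

Let $W$ collect the weights of a candidate $(\hat V,\hat u,\hat w)\in\Phi_c\times\Phi_u^m\times\Phi_w^q$. For a fixed period $\Delta>0$, its residual on $I_j=[j\Delta,(j+1)\Delta]$ is

$$\begin{aligned}\delta_j(W)&=\hat V(x((j+1)\Delta))-\hat V(x(j\Delta))+\int_{I_j}\big(2\hat u^{\mathrm T}Re_u-2\gamma^2\hat w^{\mathrm T}e_w+r(x,u,w)\big)\mathrm d\tau\\&=\theta_j^{\mathrm T}W+\delta_j(0).\end{aligned} \tag{8}$$

The new weights minimize $\sum_j\delta_j(W)^2$.

## III. Rigidity of Finite Networks under Simultaneous Policy Updates

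### A. Explorations and reconstruction errors

*Definition 1:* Fix stabilizing weights $(W_u,W_w)$. An *$\varepsilon$-experiment* is a trajectory of (7) over finitely many sampling intervals, with $x(0)=0$, piecewise continuous $e$, and $|x|,|e|<\varepsilon$. It is *informative* if $\sum_j\theta_j\theta_j^{\mathrm T}>0$. The step is *exploration-independent* if, for some $\varepsilon>0$, all informative $\varepsilon$-experiments give the same new control policy. It is *exact* if the solution $(V,u^+,w^+)$ of (4), (5) lies in $\Phi_c\times\Phi_u^m\times\Phi_w^q$.

*Lemma 1:* Let $(A_0,[B\ D])$ be controllable. Then informative $\varepsilon$-experiments exist for every $\varepsilon>0$, and a step is exploration-independent if and only if it is exact. If it is not exact, then no single weight is the same for all informative $\varepsilon$-experiments.

*Proof:* Call a *probe* one sampling interval which starts at a small state $x$, with $e$ equal to a small constant $c$ for a time $s\in[0,\Delta]$ and zero afterwards. Its regressor $\theta$ and residual $\delta(W)$ are analytic in $(x,c,s)$. By (F2), any finite list of probes is part of an $\varepsilon$-experiment that ends at $0$.

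The residual equals $\int(\alpha+\beta^{\mathrm T}e)\,\mathrm d\tau$, where

$$\alpha=\nabla(\hat V-V)^{\mathrm T}(f+gu+kw),\qquad \beta=\big(g^{\mathrm T}\nabla\hat V+2R\hat u,\ k^{\mathrm T}\nabla\hat V-2\gamma^2\hat w\big).$$

Suppose it vanishes on all probes. Taking $c=0$ shows that $\hat V-V$ is invariant under the time-$\Delta$ map of a flow that converges to $0$. Thus $\hat V=V$ and $\alpha=0$. Differentiating at $s=0$ gives $\beta=0$, so the step is exact.

The same argument with $r$ replaced by zero shows that only $W=0$ is orthogonal to all probe regressors. These regressors therefore span the weight space, and there is an informative experiment that ends at $0$. Let $H=\sum\theta_j\theta_j^{\mathrm T}$ and $W^0$ be its Gram matrix and LS solution.

If the step is exact, the true weights have zero residual, so every informative experiment near $0$ returns them. Conversely, suppose that $\lambda^{\mathrm T}W$ is the same for all informative $\varepsilon$-experiments, for some $\lambda\ne0$. Repeat the above experiment $N$ times and append a fixed list $J$ of intervals. The normal equations give

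$$N(W-W^0)\to-H^{-1}\sum_{j\in J}\theta_j\delta_j(W^0)\qquad(N\to\infty),$$

so $\lambda^{\mathrm T}$ annihilates the limit. Let $J$ first be a steering interval, and then the same interval followed by a probe. Subtraction gives $(\lambda^{\mathrm T}H^{-1}\theta)\,\delta(W^0)=0$ on all probes. The first factor is not identically zero, since the regressors span. By analyticity $\delta(W^0)\equiv0$, and the step is exact. ■

### B. Closed spaces of value functions

In this subsection, $f^*$ is any vector field vanishing at $0$ with a Hurwitz Jacobian $A$. The matrix $S$ is any analytic symmetric matrix with $(A,S_0)$ controllable, and $\Gamma$ is defined from it as in (2). We write $\Gamma_0$ for the same form with $S_0$ in place of $S$.

A space $F\subset\mathcal O_2$ is *full* if every quadratic form equals $[v]_2$ for some $v\in F$. We fix a full finite-dimensional space $F$ such that

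$$\Gamma(v,\tilde v)\in LF\qquad\text{for all }v,\tilde v\in F. \tag{9}$$

*Lemma 2:* Let $X(0)=0$ and let $(\partial X(0),G(0))$ be controllable. If $v\in\mathcal O_1$, $G^{\mathrm T}\nabla v=0$ and $L_Xv$ does not change sign, then $v=0$.

*Proof:* We may assume $L_Xv\ge0$. Then $v$ is nondecreasing along all trajectories of $\dot x=X+Ge$ near $0$. By (F2), $v(0)\le v(x)\le v(0)$. ■

For $\xi^{\mathrm T}S_0\xi\ne0$, define

$$b_\xi=\frac{S_0\xi}{\xi^{\mathrm T}S_0\xi},\qquad \Pi_\xi=I-b_\xi\xi^{\mathrm T}.$$

Thus $\Pi_\xi$ projects onto $\xi^\perp$ along $S_0\xi$. Let $\Xi$ be the set of such $\xi$ for which $\Pi_\xi A$ is Hurwitz on $\xi^\perp$. This means that the output $\xi^{\mathrm T}x$ has stable zero dynamics for the input direction $S_0\xi$.

*Lemma 3:* (a) The set $\Xi$ is open and nonempty.

(b) Let $\xi\in\Xi$, and let $X$ be a vector field with $X(0)=0$ and $\Pi_\xi\partial X(0)=\Pi_\xi A$ on $\xi^\perp$. Let $y,v\in\mathcal O_1$ with $[y]_1=\xi^{\mathrm T}x$. If $L_Xv$ and $\xi^{\mathrm T}S\nabla v$ vanish on $\{y=0\}$, then $y^2$ divides $v$. If in addition $S\nabla v=0$ identically, then $v=0$.

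*Proof:* (a) Openness follows from the continuity of eigenvalues. Choose $M>0$ with $A^{\mathrm T}M+MA<0$. The matrix $MS_0$ is similar to a nonzero symmetric matrix, so $MS_0\xi=\mu\xi$ for some real $\mu\neq0$ and $\xi\ne0$. Then $\xi^{\mathrm T}S_0\xi=\mu\xi^{\mathrm T}M^{-1}\xi\ne0$, and $Mb_\xi$ is parallel to $\xi$. For nonzero $x\in\xi^\perp$ we get $x^{\mathrm T}M\Pi_\xi Ax=x^{\mathrm T}MAx<0$. Hence $\xi\in\Xi$.

(b) The field $Z=S\xi$ is transversal to $\Sigma=\{y=0\}$. The field $X-(L_Xy/Z^{\mathrm T}\nabla y)Z$ is tangent to $\Sigma$, and its linearization there is $\Pi_\xi A|_{\xi^\perp}$. Its trajectories in $\Sigma$ tend to $0$, and $v$ is constant along them. So both $v$ and its transversal derivative $Z^{\mathrm T}\nabla v$ vanish on $\Sigma$, and $y^2$ divides $v$. If $S\nabla v=0$, then $v$ is also constant along the integral curves of $Z$, which meet $\Sigma$. ■

For $c^{\mathrm T}S_0\xi\ne0$, the symmetric matrix

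$$P_{\xi,c}=\frac{c\,\xi^{\mathrm T}A+A^{\mathrm T}\xi c^{\mathrm T}}{c^{\mathrm T}S_0\xi}-\frac{\xi^{\mathrm T}AS_0\xi}{(c^{\mathrm T}S_0\xi)^2}\,cc^{\mathrm T} \tag{10}$$

satisfies $P_{\xi,c}S_0\xi=A^{\mathrm T}\xi$. Put $P_\xi=P_{\xi,\xi}$ and $A_\xi=A-S_0P_\xi$. Direct substitution gives

$$\xi^{\mathrm T}A_\xi=0,\qquad A_\xi=\Pi_\xi A\ \text{ on }\xi^\perp. \tag{11}$$

The next lemma handles the indefiniteness of $S$. The contributions of the two players to $\Gamma(v,v)$ can cancel, and a high-gain limit is used to isolate a single input direction.

*Lemma 4:* If $v\in F$ and $S\nabla v$ has no linear part, then $S\nabla v=0$.

*Proof:* Otherwise the largest order $d$ of a nonzero field $S\nabla v$, $v\in F$, satisfies $d\ge2$. Let

$$\mathcal V=\{[v]_{d+1}:v\in F\cap\mathcal O_{d+1}\}.$$

For $p=[v]_{d+1}\in\mathcal V$ and every symmetric $P$, we have

$$(S_0Px)^{\mathrm T}\nabla p\in L_0\mathcal V,\qquad S_0\nabla L_0^{-1}\Gamma_0(p,p)=0. \tag{12}$$

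The first relation is the part of degree $d+1$ of (9) with $[\tilde v]_2=x^{\mathrm T}Px$. For the second, $L^{-1}\Gamma(v,v)\in F\cap\mathcal O_{2d}$. The field $S\nabla L^{-1}\Gamma(v,v)$ has order at least $2d-1>d$, so it vanishes, and we take its part of degree $2d-1$.

(a) *The space $\mathcal V$ is invariant under $p\mapsto p\circ\Pi_\xi$.* By (12), the operator $L_{(A-S_0P)x}$ maps $\mathcal V$ into $L_0\mathcal V$. When $A-S_0P$ is Hurwitz, this map is injective and hence onto.

Let $\xi\in\Xi$ and $t\geq1$. The matrix $M_t=A_\xi-tb_\xi\xi^{\mathrm T}$ has the form $A-S_0P$. By (11), it is block triangular on $\xi^\perp\oplus\Re b_\xi$. Its diagonal blocks are $\Pi_\xi A|_{\xi^\perp}$ and $-t$, and its off-diagonal block does not depend on $t$. So $M_t$ is Hurwitz, and $\mathcal V$ contains

$$p_t(x)=L_{M_tx}^{-1}L_{A_\xi x}\,p\,(x)=-\int_0^\infty(L_{A_\xi x}p)(e^{\tau M_t}x)\,\mathrm d\tau.$$

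The block form shows that $e^{\tau M_t}$ decays exponentially in $\tau$, uniformly in $t\ge1$, and tends to $e^{\tau A_\xi}\Pi_\xi$ as $t\to\infty$ for each $\tau>0$. By dominated convergence $p_t\to p\circ\Pi_\xi$, so $p\circ\Pi_\xi\in\mathcal V$. The coefficients of $p\circ\Pi_\xi$ are rational in $\xi$. The conclusion therefore extends from $\Xi$ to all $\xi$ with $\xi^{\mathrm T}S_0\xi\ne0$.

(b) *Every $p\in\mathcal V$ satisfies $S_0\nabla p=0$.* Let $\nu=\operatorname{rank}S_0$. Choose $\xi_1,\dots,\xi_\nu$ with $\xi_i^{\mathrm T}S_0\xi_j=0$ for $i\ne j$ and $s_i=\xi_i^{\mathrm T}S_0\xi_i\ne0$. With $b_i=b_{\xi_i}$, we have $S_0=\sum_is_ib_ib_i^{\mathrm T}$. Let

$$\Pi=\Pi_{\xi_2}\cdots\Pi_{\xi_\nu}=I-\sum_{i\ge2}b_i\xi_i^{\mathrm T},\qquad\tilde p=p\circ\Pi\in\mathcal V.$$

Since $\Pi b_i=0$ for $i\ge2$, the function $\Gamma_0(\tilde p,\tilde p)=\frac14s_1(b_1^{\mathrm T}\nabla\tilde p)^2$ does not change sign. By (12) and Lemma 2, it is zero. As $\Pi b_1=b_1$, this gives

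$$\xi_1^{\mathrm T}S_0\nabla p(x)=0\quad\text{whenever }\xi_2^{\mathrm T}x=\dots=\xi_\nu^{\mathrm T}x=0. \tag{13}$$

If $\nu<n$, take $x$ outside the range of $S_0$. By adding elements of $\ker S_0$ to the $\xi_i$, we can make all $\xi_i^{\mathrm T}x$ zero. Any index can be listed first in (13), so $S_0\nabla p(x)=0$. Such $x$ are dense.

If $\nu=n$, take $x$ with $x^{\mathrm T}S_0^{-1}x\ne0$, and complete $\xi_1=S_0^{-1}x$ to a family as above. Then (13) gives $(d+1)p(x)=x^{\mathrm T}\nabla p(x)=0$, so $p=0$.

(c) Choose $v\in F$ such that $T=S\nabla v$ has order $d$. For $\xi\in\Xi$, apply (9) with $[\tilde v]_2=(\xi^{\mathrm T}x)^2$. This gives $p\in\mathcal V$ with $L_0p=(\xi^{\mathrm T}x)\,\xi^{\mathrm T}[T]_d$. By (b) and Lemma 3(b), applied to the data $(Ax,S_0)$, we get $p=0$. Since $\Xi$ is open, $[T]_d=0$, which is a contradiction. ■

Applying Lemmas 4 and 3(b) to $L^{-1}\varphi$ gives the following rule.

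**(R)** *If $\varphi\in LF\cap\mathcal O_3$ is divisible by some $y\in\mathcal O_1$ with $[y]_1=\xi^{\mathrm T}x$ and $\xi\in\Xi$, then $\varphi=0$.*

*Proposition 1:* There are analytic coordinates $\zeta=x+O(|x|^2)$ and an analytic function $\rho$ with $\rho(0)=1$ such that $F$ contains all quadratic forms in $\zeta$, and

$$\partial\zeta\,f^*=\rho A\zeta,\qquad\partial\zeta\,S\,\partial\zeta^{\mathrm T}=\rho S_0. \tag{14}$$

*Proof:* Choose a linear map $P\mapsto v_P\in F$ with $[v_P]_2=x^{\mathrm T}Px$.

(a) *The space $F$ contains squares.* For $\xi\in\Xi$, let

$$Y_\xi=2L^{-1}\Gamma(v_{\xi\xi^{\mathrm T}},v_{P_\xi})\in F. \tag{15}$$

We have $[LY_\xi]_2=2(\xi^{\mathrm T}x)(\xi^{\mathrm T}Ax)$, so $[Y_\xi]_2=(\xi^{\mathrm T}x)^2$. Lemma 4 gives $S\nabla Y_\xi=S\nabla v_{\xi\xi^{\mathrm T}}$. Hence (15) reads $L_XY_\xi=0$, where $X=f^*-\frac12S\nabla v_{P_\xi}$ and $\partial X(0)=A_\xi$.

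By (11), Lemma 3(b) applies with $y=\xi^{\mathrm T}S\nabla Y_\xi/(2\xi^{\mathrm T}S_0\xi)$. The quotient $Y_\xi/y^2$ is thus analytic, and it equals $1$ at the origin. Taking its square root gives

$$Y_\xi=\zeta_\xi^2,\qquad\zeta_\xi=\xi^{\mathrm T}x+O(|x|^2).$$

(b) *The function $Y_\xi$ is a quadratic form in $\xi$.* Replacing $P_\xi$ by $P_{\xi,c}$ in (15) changes $LY_\xi$ by $2\Gamma(\zeta_\xi^2,v_{P_{\xi,c}-P_\xi})$. This lies in $LF\cap\mathcal O_3$ and is divisible by $\zeta_\xi$, so it is zero by (R). By (10), for fixed $c$ the function $(c^{\mathrm T}S_0\xi)^2Y_\xi$ is therefore an $F$-valued quartic form in $\xi$.

If $\operatorname{rank}S_0\ge2$, two choices of $c$ give coprime denominators, and the claim follows. If $\operatorname{rank}S_0=1$, fix $c$ with $S_0c\ne0$. Then $c^{\mathrm T}S_0\xi$ divides $\xi^{\mathrm T}AS_0\xi$, so $(c^{\mathrm T}S_0\xi)Y_\xi$ is a cubic form. This form vanishes when $c^{\mathrm T}S_0\xi=0$, since then $S_0\xi=0$ and $S\nabla v_{\xi\xi^{\mathrm T}}=0$ by Lemma 4. The claim follows again.

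(c) *The function $\zeta_\xi$ is linear in $\xi$.* For $n=1$ this is immediate. Let $n\ge2$ and $d\geq2$, and suppose that $[\zeta_\xi]_j$ is linear in $\xi$ for $j<d$. Then

$$2(\xi^{\mathrm T}x)[\zeta_\xi]_d=[Y_\xi]_{d+1}-\sum_{j=2}^{d-1}[\zeta_\xi]_j[\zeta_\xi]_{d+1-j}.$$

The right side is a polynomial in $(x,\xi)$, homogeneous of degree two in $\xi$. It vanishes on a nonempty open subset of the smooth part of the irreducible quadric $\xi^{\mathrm T}x=0$. It is therefore divisible by $\xi^{\mathrm T}x$, and $[\zeta_\xi]_d$ is linear in $\xi$.

By induction $\zeta_\xi=\xi^{\mathrm T}\zeta$, and $\zeta$ is analytic because $\Xi$ contains a basis. The squares $(\xi^{\mathrm T}\zeta)^2$, $\xi\in\Xi$, lie in $F$ and span all quadratic forms in $\zeta$.

(d) Use $\zeta$ as the coordinate and call it $x$. This does not change $A$, $S_0$ or $\Xi$. For $\xi\in\Xi$ and $\eta^{\mathrm T}S_0\xi=0$, rule (R) gives

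$$\Gamma\big((\xi^{\mathrm T}x)^2,(\eta^{\mathrm T}x)^2\big)=(\xi^{\mathrm T}x)(\eta^{\mathrm T}x)\,\eta^{\mathrm T}S\xi=0.$$

Hence $S\xi=\rho_\xi S_0\xi$ with $\rho_\xi$ analytic and $\rho_\xi(0)=1$. By symmetry of $S$, $\rho_\xi=\rho_{\tilde\xi}$ whenever $\tilde\xi\in\Xi$ and $\tilde\xi^{\mathrm T}S_0\xi\ne0$. Such $\tilde\xi$ span $\Re^n$, so $S=\rho S_0$. Finally, (R) applies to

$$L(\xi^{\mathrm T}x)^2-2\Gamma\big((\xi^{\mathrm T}x)^2,x^{\mathrm T}P_\xi x\big)=2(\xi^{\mathrm T}x)\,\xi^{\mathrm T}(f^*-\rho Ax),$$

and gives $f^*=\rho Ax$. ■

### C. Classification of the games

We return to the game (1), and first consider a critic of arbitrary architecture.

*Definition 2:* A *critic family* is a function $V_\vartheta(x)$, analytic near $(0,0)\in\Re^N\times\Re^n$, with $V_\vartheta\in\mathcal O_2$ and $V_\vartheta=V^*$ at $\vartheta=0$. It is *regular* if the $N$ functions $\partial V_\vartheta/\partial\vartheta_j|_{\vartheta=0}$ are linearly independent, and *full* if their span is full. It is *closed* if, for all small $\vartheta$, $\mathcal N(V_\vartheta)=V_{\vartheta^+}$ with $\vartheta^+\to0$ as $\vartheta\to0$.

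This covers multilayer networks with analytic activations at regular weights, and analytic submanifolds of a wider network.

*Theorem 1:* Suppose that Assumption 1 holds and $(A,S_0)$ is controllable. A regular, full and closed critic family exists if and only if (14) holds for some analytic $\zeta=x+O(|x|^2)$ and $\rho$ with $\rho(0)=1$. In that case

$$\mathcal H(V^*+E)=\rho\left(\nabla_\zeta E^{\mathrm T}A\zeta-\tfrac14\nabla_\zeta E^{\mathrm T}S_0\nabla_\zeta E\right)\quad\text{for all }E. \tag{16}$$

*Proof:* Since $\mathcal H(V^*+E)=LE-\Gamma(E,E)$, (14) implies (16). By (6), it also implies that $V^*+\zeta^{\mathrm T}P\zeta$ is a regular, full and closed family, with

$$(A-S_0P)^{\mathrm T}P^++P^+(A-S_0P)+PS_0P=0.$$

Conversely, let $F$ be the span in Definition 2. Given $v\in F$, move $\vartheta$ along the line for which $E=V_\vartheta-V^*=\varepsilon v+O(\varepsilon^2)$ in each Taylor coefficient. By (6),

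$$E^+=-\varepsilon^2L^{-1}\Gamma(v,v)+O(\varepsilon^3)$$

in each coefficient. By regularity and (F3), a Taylor polynomial of $V_\vartheta$ of sufficiently high degree is an immersion in $\vartheta$ at $0$. Since $\vartheta^+\to0$, it follows that $\vartheta^+=O(\varepsilon^2)$. Along a sequence on which $\vartheta^+/\varepsilon^2$ converges, $E^+/\varepsilon^2$ converges coefficientwise to an element of $F$. Thus $\Gamma(v,v)\in LF$. Polarization gives (9), and Proposition 1 gives (14). ■

For critics that are linear in their weights, fullness is almost always automatic.

*Corollary 1:* Fix $n$, $m\ge1$, $q$, $R$ and $\gamma$. There is a Lebesgue null set of matrices $(A_0,B,D,Q)$, with $Q$ ranging over the symmetric matrices, such that the following holds for every game which satisfies Assumption 1 and has its linearization outside this set. If a finite-dimensional linear space $F\subset\mathcal O_2$ contains $V^*$, and $\mathcal N$ maps a neighborhood of $V^*$ in $F$ into $F$, then (14) holds.

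*Proof:* The proof of Theorem 1 gives (9). So the matrices of the quadratic parts of $F$ form a space which contains $P^*$ and is closed under the product $P\circ\tilde P=M$ defined by

$$A^{\mathrm T}M+MA=PS_0\tilde P+\tilde PS_0P.$$

Let $P_0=P^*$ and $P_{j+1}=P^*\circ P_j$. By Proposition 1, it suffices that $(A,S_0)$ be controllable and that the $P_i\circ P_j$, $0\le i\le j<n$, form a basis of the symmetric matrices. Each condition is the nonvanishing of a rational function of $(A,B,D,P^*)$. The polynomial map (3) sends null sets to null sets, so one example is enough.

Take $S_0=bb^{\mathrm T}$ with $b=(1,\dots,1)^{\mathrm T}$, and $P^*=-A=\operatorname{diag}(\lambda_i)$ with $\lambda_i=\varepsilon^i$, $0<\varepsilon<1$. Then $(A,S_0)$ is controllable. Writing $P_jb=(-1)^jP^*y^{(j)}$, we have $y^{(0)}=b$ and

$$y_i^{(j+1)}=\sum_l\frac{\lambda_l}{\lambda_i+\lambda_l}\big(y_l^{(j)}+y_i^{(j)}\big).$$

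As $\varepsilon\to0$, this map tends to $y_i\mapsto iy_i+\sum_{l<i}y_l$, which multiplies the $i$-th partial sum of $y$ by $i$. The partial sums of $y^{(0)},\dots,y^{(n-1)}$ thus tend to the nonsingular Vandermonde matrix $(i^{j+1})$. For small $\varepsilon$, the vectors $c_j=P_jb$ form a basis of $\Re^n$. The matrices $c_ic_j^{\mathrm T}+c_jc_i^{\mathrm T}$, and hence the $P_i\circ P_j$, then form a basis of the symmetric matrices. ■

For value iteration, that is, for the flow $\partial_sV=\mathcal H(V)$, even the time scaling is excluded.

*Corollary 2:* Under the assumptions of Theorem 1, let $F\subset\mathcal O_2$ be full and finite-dimensional with $\mathcal H(V^*+F)\subset F$. Then (14) holds with $\rho\equiv1$.

*Proof:* Scaling $E$ in $LE-\Gamma(E,E)\in F$ and using (F1) gives $LF=F$ and (9). By Proposition 1, both $(\xi^{\mathrm T}\zeta)^2$ and $\rho(\xi^{\mathrm T}\zeta)^2$ lie in $LF$. For $\xi\in\Xi$, their difference vanishes by (R). ■

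We can now answer the question about the explorations.

*Theorem 2:* Suppose that Assumption 1 holds and $(A_0,[B\ D])$ is controllable. The following are equivalent.

(i) There are finite bases $\phi_c,\phi_u,\phi_w$ with $\operatorname{rank}\partial\phi_u(0)=\operatorname{rank}\partial\phi_w(0)=n$ for which the step is exploration-independent on a set of stabilizing weights $(W_u,W_w)$ of positive measure.

(ii) There are analytic $\zeta=x+O(|x|^2)$, $\rho$ with $\rho(0)=1$, and $\psi\in\mathcal O_3$ with $g^{\mathrm T}\nabla\psi=0$ and $k^{\mathrm T}\nabla\psi=0$, such that (1) takes the form

$$\dot\zeta=\rho A_0\zeta+\sqrt\rho\,(Bu+Dw),\qquad h^{\mathrm T}h=\rho\,\zeta^{\mathrm T}Q\zeta-\nabla\psi^{\mathrm T}f. \tag{17}$$

Moreover, any bases as in (i) have $K_u=K_w=n$ and give an exact step at all stabilizing weights.

*Proof:* Assume (ii). Take $\phi_u=\phi_w=\sqrt\rho\,\zeta$, and let $\Phi_c$ be spanned by $\psi$ and the quadratic forms in $\zeta$. For stabilizing weights, substituting $V=\zeta^{\mathrm T}P\zeta+\psi$ reduces (4) to a Lyapunov equation for $P$. Both policies in (5) are then linear in $\sqrt\rho\,\zeta$. So every step is exact, and Lemma 1 gives (i).

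Now assume (i).

(a) *All steps are exact.* Each Taylor coefficient of $(V,u^+,w^+)$ is a rational function of the current weights, with no pole at stabilizing weights. By (F3), exactness is a family of rational equations in the weights. By Lemma 1 these hold on a set of positive measure, so they hold identically.

(b) *The networks contain the solution.* For $u=u^*+a$ and $w=w^*+c$, equation (4) for $V=V^*+E$ becomes

$$LE+(ga+kc)^{\mathrm T}\nabla E+a^{\mathrm T}Ra-\gamma^2c^{\mathrm T}c=0. \tag{18}$$

If $a$ and $c$ have order at least $d\ge2$, then the pair is stabilizing and $E\in\mathcal O_{2d}$. The new policy errors then have order at least $2d-1$. By the rank condition, we can start inside the networks with $d=2$. Iterating and using (a) and (F3), we get $u^*\in\Phi_u^m$, $w^*\in\Phi_w^q$ and $V^*\in\Phi_c$.

(c) *A closed space.* Let

$$F=\{v\in\Phi_c\cap\mathcal O_2:\ g^{\mathrm T}\nabla v\in\Phi_u^m,\ k^{\mathrm T}\nabla v\in\Phi_w^q\}.$$

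Then $V^*\in F$. For $\varphi\in\Phi_u$, take $a=(\varepsilon\varphi,0,\dots,0)^{\mathrm T}$ and $c=0$ in (18). We have $E\in F$, and $E/\varepsilon^2\to-R_{11}L^{-1}\varphi^2$ coefficientwise. The disturbance is treated in the same way. By (F3) and polarization,

$$\varphi\tilde\varphi\in LF\quad\text{if }\varphi,\tilde\varphi\in\Phi_u\ \text{ or }\ \varphi,\tilde\varphi\in\Phi_w. \tag{19}$$

Let $\varphi$ be a nonzero element of $\Phi_u\cup\Phi_w$ of the largest order $d$, and let $v=L^{-1}\varphi^2$. If $d\ge2$, then $g^{\mathrm T}\nabla v$ and $k^{\mathrm T}\nabla v$ have order at least $2d-1>d$, so they vanish. Since $(A,[B\ D])$ is controllable, this contradicts Lemma 2. Hence the elements of $\Phi_u$, and those of $\Phi_w$, are determined by their linear parts. In particular, $K_u=K_w=n$.

By (19), $F$ is full and satisfies (9) with $S$ replaced by $gg^{\mathrm T}+kk^{\mathrm T}$. Apply Proposition 1 to this matrix, and call the new coordinate $x$. Then $f^*=\rho Ax$, the space $F$ contains all quadratic forms, and rule (R) holds. It follows that $LF$ contains $\rho$ times every quadratic form.

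(d) *The plant.* Let $z\in\Phi_u^n$ have linear part $x$. For a column $g_j$ of $g$, the function $\frac12g_j^{\mathrm T}\nabla(\xi^{\mathrm T}x)^2$ lies in $\Phi_u$. Comparing linear parts gives

$$(\xi^{\mathrm T}x)(\xi^{\mathrm T}g_j)=(\xi^{\mathrm T}B_j)(\xi^{\mathrm T}z)\quad\text{for all }\xi. \tag{20}$$

If $B=0$, then $g=0$. Otherwise take $\xi\in\Xi$ with $\xi^{\mathrm T}B\ne0$. By (20), $\xi^{\mathrm T}x$ divides $\xi^{\mathrm T}z$. By (19) and (R), $(\xi^{\mathrm T}z)^2-\rho(\xi^{\mathrm T}x)^2=0$. Such $\xi$ span $\Re^n$, so $z=\sqrt\rho\,x$.

In both cases $g=\sqrt\rho\,B$ and $gu^*=\rho B\,\partial u^*(0)x$. Likewise $k=\sqrt\rho\,D$ and $kw^*=\rho D\,\partial w^*(0)x$. Therefore $f=f^*-gu^*-kw^*=\rho A_0x$.

(e) *The cost.* The function $\psi=V^*-x^{\mathrm T}P^*x$ lies in $F\cap\mathcal O_3$. So $g^{\mathrm T}\nabla\psi$ and $k^{\mathrm T}\nabla\psi$ have no linear part, and they vanish by (c). Substituting $V^*=x^{\mathrm T}P^*x+\psi$ in (2) and using (3) gives the second equation of (17). ■

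*Remark 1:* With $\mathrm d\tau=\rho\,\mathrm dt$, $u=\sqrt\rho\,\tilde u$ and $w=\sqrt\rho\,\tilde w$, (17) becomes

$$\frac{\mathrm d\zeta}{\mathrm d\tau}=A_0\zeta+B\tilde u+D\tilde w,\qquad r\,\mathrm dt=(\zeta^{\mathrm T}Q\zeta+\tilde u^{\mathrm T}R\tilde u-\gamma^2\tilde w^{\mathrm T}\tilde w)\,\mathrm d\tau-\mathrm d\psi.$$

This is an LQ game. For every other game covered by Theorem 2, and all finite bases satisfying the rank condition, each learned weight depends on the explorations at almost all stabilizing current weights.

*Remark 2:* Dependence on the explorations does not preclude convergence. If the networks contain $(V^*,u^*,w^*)$, the corresponding weights are a fixed point for every informative experiment. The theorems concern families of current weights, and they do not classify the individual runs that happen to be exact.

## IV. Examples

Let $R=I$ and $\gamma=2$ throughout.

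*Example 1 (a Duffing oscillator):* Consider $\dot x_1=x_2$, $\dot x_2=-x_1-x_2-x_1^3+u+w$, with any $h$ satisfying Assumption 1. The form (17) would require $\zeta_1=\zeta_1(x_1)$, $\partial\zeta_2/\partial x_2=\sqrt\rho$ and $\zeta_1'x_2=\rho\zeta_2$. Integration gives $\zeta_2=\kappa(x_1)x_2$ and $\rho=\kappa^2$, where $\kappa^3=\zeta_1'$. The equation for $\zeta_2$ becomes

$$\kappa'x_2^2-\kappa(x_1+x_2+x_1^3)=-\kappa^2(\zeta_1+\kappa x_2).$$

This forces $\kappa=1$ and then $x_1^3=0$. So Theorem 2(i) fails, although the plant is feedback linearizable.

*Example 2 (the two classes differ):* For $n=1$ and $S_0\ne0$, (14) is always solved by $(\zeta^2)'=2S_0f^*/(AS)$ and $\rho=\zeta'^2S/S_0$. Thus the game $\dot x=-x+u+(1+x)w$, $h=x$, has a regular, full and closed critic family. It does not have the form (17), because $k/g$ is not constant.

*Example 3 (controllability is needed in Theorem 1):* We use a resonant case of the lifting example in [20]. Let $\dot x_1=-x_1$, $\dot x_2=-2x_2+x_1^2+u+w$ and $h=x_1$. Then $V^*=x_1^2/2$ and $f^*=f$. The vector $(x_1,x_2,x_1^2)$ obeys a stable linear equation, so the quadratic forms in it give a regular, full and closed family. However, (14) would give an analytic invariant curve $x_2=cx_1^2+\cdots$ of $f$. Its invariance requires $-2c=-2c+1$, which is impossible.

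*Example 4 (fullness is needed in Theorem 1):* Let

$$f=\begin{bmatrix}0\\x_3\\-x_2\end{bmatrix},\qquad g=k=\begin{bmatrix}1&0\\0&1\\0&x_1\end{bmatrix},\qquad h=\tfrac{\sqrt3}2g^{\mathrm T}x.$$

Then $V^*=|x|^2$, $A$ is Hurwitz and $(A,S_0)$ is controllable. The one-neuron critic $c|x|^2$ is closed, with $c^+=(1+c^2)/(2c)$. The range of $S=\frac34gg^{\mathrm T}$ is not involutive, so (14) fails. Hence the exceptional set in Corollary 1 cannot be removed either.

*Example 5 (the simulation in [7]):* In that game $\dot x_1=-x_1+x_2$, $V^*=|x|^2/2$ for the cost $h^{\mathrm T}h=|x|^2$, and $S=\operatorname{diag}(0,s)$ with $s=(x_1+x_2)^2-x_2^2/4$. Since $B=D=0$, the theorems do not apply, but (6) can be used directly.

The run from zero policies has errors $E_{-1}=-V^*$ and $E_i=E_{i-1}^+$. Suppose that $E_{i-1}$ depends on $x_2$. Then $\Gamma(E_{i-1},E_{i-1})\ne0$, so $E_i$ is nonzero and has at least twice the order of $E_{i-1}$. If $E_i$ did not depend on $x_2$, then (6) would read

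$$E_i'(x_1)(x_2-x_1)=-\tfrac14s\,(\partial E_{i-1}/\partial x_2)^2.$$

Since $s=0$ on the line $x_2=-2x_1$, this would give $E_i=0$. By induction, the orders of the $E_i$ increase strictly. Thus no finite critic basis spans all the model-based iterates of this run, although $V^*$ is quadratic.

## V. Conclusion

The analytic zero-sum games whose policy iteration can be carried out exactly by finite networks have been classified near the equilibrium, under the stated controllability, regularity and richness conditions. A closed critic forces the HJI equation into the LQ form (16). Exploration-independent learning on a set of weights of positive measure forces the game into the LQ form (17). Singular parametrizations, uncontrollable linearizations and individual exact runs remain to be classified.
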